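# THE COST OF AN UNKNOWN MODULUS IN STOCHASTIC VARIATIONAL INEQUALITIES: A SHARP BARRIER FOR PRESCRIBED SINGLE-PROJECTION SCHEMES AND A METHOD THAT AVOIDS IT

Claude

*Autonomous unpublished manuscript*

**Abstract.** The C-FISTA-inspired algorithm of Ezeora, Nwawuru and Yao adapts its stepsize to the Lipschitz constant, but not to the modulus $\delta$ of strong pseudomonotonicity. We determine what this costs in samples. Consider any scheme built from projected steps, Tseng corrections and convex combinations, with parameters fixed in advance. On $J$ dyadically separated moduli, each at most half the reciprocal of the largest stepsize, the scheme must divide its $T\ge J$ samples among the moduli. For one of them, its mean-square error is therefore at least a constant times $J\sigma^2/(\delta^2T)$, where $\sigma^2$ is the noise variance. This is sharp up to constants. It holds for every convex momentum and averaging rule, and persists when the parameters adapt to same-batch Lipschitz quotients. We then construct a single-projection method outside this class that loses only a constant. It requires a Lipschitz bound $L$, a uniform variance bound $\sigma^2$ and a budget. With $K$ projections and $T$ samples, its mean-square error is $O\big(e^{-K\delta/(48L)}\|x_0-x^\star\|^2+\sigma^2/(\delta^2T)\big)$ for every $\delta\in[12L/K,L]$. The method also removes all logarithmic and doubly logarithmic losses in adapting to unknown strong convexity in nonsmooth stochastic minimization, when the subgradient bound and the diameter are known.

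**Keywords.** Stochastic variational inequality; Single projection; Lower bound; Unknown modulus; Accuracy certificate.

## 1. Introduction

Let $X\subset\mathbb R^d$ be nonempty, closed and convex, and let $F(x)=\mathbb E[f(x,\xi)]$ be accessible only through samples. The stochastic variational inequality asks for $x^\star\in X$ with $\langle F(x^\star),x-x^\star\rangle\ge0$ for all $x\in X$. Fast rates are usually derived from the condition

$$\langle F(y),y-x^\star\rangle\ge\delta\|y-x^\star\|^2,\qquad\forall y\in X,\tag{1.1}$$

which is called strong pseudomonotonicity with modulus $\delta$ in [1, Assumption 4.7]. Suppose that $F$ is $L$-Lipschitz, that the noise variance is at most $\sigma^2$, and that $\delta$ is known. Then $K$ iterations and $T$ samples give a mean-square error of order

$$e^{-cK\delta/L}\|x_0-x^\star\|^2+\frac{\sigma^2}{\delta^2T};\tag{1.2}$$

see [2], and [3] for contractions with a known factor. The second term is the error of estimating a Gaussian mean, so it cannot be improved.

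Building on Tseng's method [4], whose mini-batch form is studied in [5], Ezeora, Nwawuru and Yao [1] proposed the iteration

$$\begin{cases}s_k=(1-\eta)x_k+\eta z_k,\qquad y_k=P_X(s_k-\lambda_kG_k(s_k)),\\ \omega_k=y_k-\lambda_k(G_k(y_k)-G_k(s_k)),\qquad x_{k+1}=(1-\theta_k)s_k+\theta_k\omega_k,\\ z_{k+1}=\frac{\eta}{1+\eta}z_k+\frac{1-\eta-\eta^2}{1+\eta}s_k+\eta x_{k+1},\\ \lambda_{k+1}=\min\Big\{\lambda_k+\gamma_k,\ \frac{\mu\|s_k-y_k\|}{\|G_k(s_k)-G_k(y_k)\|}\Big\}.\end{cases}\tag{1.3}$$

Here $z_0=x_0$, $\theta_k\in(0,1)$, and $G_k$ is a mini-batch average of prescribed size. Their golden-ratio restriction $0\le\eta\le(\sqrt5-1)/2$ makes $z_{k+1}$ a convex combination. The last line removes the need to know $L$. However, the linear rate stated in [1, Theorem 4.8] counts iterations, and it compares the batch growth with a contraction factor that depends on $\delta$. This raises a question. Can better momentum, batch sizes or self-adaptive rules give (1.2) without knowledge of $\delta$?

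The closest earlier work mostly concerns minimization. Iterate averaging is asymptotically efficient without $\delta$ for unconstrained problems that are regular enough at the solution [6]. For Lipschitz strongly convex objectives, Juditsky and Nesterov [7] adapt to the modulus at a logarithmic cost. Carmon and Hinder [8] reduce the cost to doubly logarithmic factors, with high probability. They also prove that adapting to an unknown *distance to the solution* has an unavoidable cost [9]. For the last iterate on least-squares problems, stepsize schedules that are optimal up to logarithms are analyzed in [10, 11]. To our knowledge, (1.2) has not been obtained under (1.1) with $\delta$ unknown and no extra factor.

**Motivation and contributions**

(a) **A lower bound.** Consider a scheme with prescribed convex momentum, averaging weights and batches, and prescribed stepsizes at most $\bar\lambda$. Take $J$ dyadically separated moduli $\delta_j\le1/(2\bar\lambda)$, and write its errors on our test problems as $\sigma^2/(\delta_j^2T_j)$. Then $\sum_jT_j=O(T+J)$ (Theorem 4.3). This covers (1.3), and any other rule driven by the same difference quotients (Example 5.1).

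(b) **Sharpness.** For Lipschitz operators with uniformly bounded variance, every allocation $(T_j)$ is attained with $O(K+\sum_jT_j)$ samples, up to constants and the exponential term (Theorem 4.5).

(c) **A method that avoids the barrier.** Given $L$, a uniform variance bound and a budget, Algorithm 1 attains (1.2) for all $\delta\in[12L/K,L]$ at once (Theorem 4.9). It needs no monotonicity beyond (1.1).

(d) **Strongly convex minimization.** When the subgradient bound and the diameter are known, an unknown modulus costs only a constant factor in expectation (Example 5.2). In this setting the factors in [7, 8] disappear, in contrast with the unknown distance in [9].

**Organization.** Section 2 introduces certificates. Section 3 describes the prescribed schemes and the new algorithm. Section 4 proves the lower and upper bounds. Section 5 gives two applications, and Section 6 concludes.

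## 2. Preliminaries

We write $P_X$ for the projection onto $X$ and $\mathcal N_X(y)$ for the normal cone, so that $u-P_X(u)\in\mathcal N_X(P_X(u))$. We put $a_+=\max\{a,0\}$ and $|U|_2=(\mathbb E\|U\|^2)^{1/2}$. The letter $C$ denotes absolute constants that may change from line to line.

The following notion is a version of the accuracy certificates of [12] and the ergodic residuals of [13].

**Definition 2.1.** A *certificate* $\pi$ is a finite list of atoms $(y_i,v_i)$, with $y_i\in X$ and $v_i\in\mathcal N_X(y_i)$, carrying positive weights $w_i$ of sum one. Set

$$x_\pi=\sum_iw_iy_i,\qquad g_\pi=\sum_iw_i(F(y_i)+v_i),\qquad c_\pi=\sum_iw_i\langle F(y_i)+v_i,y_i-x_\pi\rangle,$$

and $\Gamma_\pi=\sum_iw_i\langle F(y_i),y_i-x^\star\rangle$. Convex combinations of certificates are formed as for probability measures.

For every $x\in\mathbb R^d$ we have

$$c_\pi=\sum_iw_i\langle F(y_i)+v_i,y_i-x\rangle-\langle g_\pi,x_\pi-x\rangle.\tag{2.1}$$

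**Lemma 2.2.** *Under (1.1), every certificate satisfies*

$$\delta\|x_\pi-x^\star\|^2\le\Gamma_\pi\le\|g_\pi\|^2/\delta+2c_\pi.$$

*Proof.* The first inequality follows from (1.1) and Jensen's inequality. Since $\langle v_i,y_i-x^\star\rangle\ge0$, identity (2.1) with $x=x^\star$ gives

$$\Gamma_\pi\le c_\pi+\langle g_\pi,x_\pi-x^\star\rangle\le c_\pi+\frac{\|g_\pi\|^2}{2\delta}+\frac{\Gamma_\pi}2.\qquad\square$$

## 3. Assumptions and the Algorithms

**Assumption 3.1.** *The set $X$ is nonempty, closed and convex, $f$ is measurable, and there are constants $L>0$ and $M,\sigma\ge0$ such that:*

(i) *condition (1.1) holds for some $x^\star\in X$ and $\delta\in(0,L]$;*

(ii) *$\|F(x)-F(y)\|\le L\|x-y\|+M$ for all $x,y\in\mathbb R^d$;*

(iii) *$\mathbb E\|f(x,\xi)-F(x)\|^2\le\sigma^2$ for all $x\in\mathbb R^d$.*

The main case is $M=0$; positive $M$ is needed only in Example 5.2. Condition (iii) is stronger than in [1], where the variance may grow with $x$. On the other hand, the samples need not be Lipschitz, and only two moments are used.

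The lower bound concerns the following class.

**Definition 3.2.** A *prescribed scheme* performs, for $k=1,\dots,K$,

$$s_k\in\operatorname{conv}\{x_0,y_j,\omega_j:1\le j<k\},\quad y_k=P_X(s_k-\lambda_kG_k(s_k)),\quad \omega_k=y_k-\lambda_k(G_k'(y_k)-G_k(s_k)).$$

It returns $\hat x\in\operatorname{conv}\{x_0,y_j,\omega_j:1\le j\le K\}$. Iteration $k$ draws $N_k\ge1$ fresh samples. The maps $G_k$ and $G_k'$ average $f$ over two nonempty subsets of these samples, which may coincide. All convex weights, sample counts, subsets and stepsizes $\lambda_k\in(0,\bar\lambda]$ are fixed in advance. We put $T=\sum_kN_k$.

This class contains projected stochastic approximation and Tseng's method, with any convex momentum, anchoring, iterate averaging or scheduled restarts.

We now describe the new method. Fix a batch size $N$ and put

$$\nu=M+2\sigma/\sqrt N,$$

which we assume is positive. A *call* at $x$ returns the average of $f(x,\cdot)$ over $N$ fresh samples.

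The procedure $\mathrm{Run}(x,b,\lambda,m)$ applies Tseng's method to the tilted operator $F+b$. It sets $s_0=x$ and computes, for $0\le t<m$,

$$y_t=P_X(s_t-\lambda(G_t+b)),\qquad s_{t+1}=y_t-\lambda(G_t'-G_t),$$

where $G_t=F(s_t)+e_t$ and $G_t'=F(y_t)+e_t'$ are separate calls. Its certificate gives weight $1/m$ to each atom $(y_t,v_t)$, where $v_t=(s_t-y_t)/\lambda-G_t-b\in\mathcal N_X(y_t)$. Thus

$$F(y_t)+v_t=\frac{s_t-s_{t+1}}\lambda-b-e_t'.\tag{3.1}$$

Its *score* is the observable number

$$\Delta=\|s_m-x\|^2+\frac1m\sum_{t<m}\|y_t-x\|^2+\Big(\sum_{t<m}\langle s_t-s_{t+1},y_t-x\rangle\Big)_+.$$

---

**Algorithm 1** Single-Projection Method with Tilted Trials

**Input:** $x_0$, $L$, $N$, $\nu$, and $n=2^S$ with an integer $S\ge1$. Put $\lambda_0=1/(2L)$ and $n_k=2^k$.

**Warm-up.** Perform $\mathrm{Run}(x_0,0,\lambda_0,n)$, followed by a second run with the same parameters from its last point $s_n$. Do this twice, independently. Of the two second runs, keep the one with the smaller score. Let $\pi_0$ be its certificate and put $h_0=(s_0-s_n)/(\lambda_0n)$.

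**Stages.** For $k=1,\dots,S$:

1. Put $x=x_{\pi_{k-1}}$. The certificate $\pi_{k-1}$ consists of $\pi_0$ with some weight $a\in[0,1]$, and further atoms $(y_i,v_i)$ with weights $w_i$. Let $\bar G_i$ be the average of $\lceil n_kw_i\rceil$ new calls at $y_i$, and set
$$h_k=ah_0+\sum_iw_i(\bar G_i+v_i).$$
2. Initialize $(\pi,\lambda)=(\pi_0,\lambda_0)$.
3. For $m=1,2,4,\dots,n_k/2,\ n_k,n_k,n_k$, put $p=m/n_k$. If $p=1$ or $\lambda\ge16\lambda_{k-1}$, perform the *trial*
$$\mathrm{Run}\Big(x,\ \frac{1-p}ph_k,\ \frac\lambda8,\ m\Big),$$
with certificate $\varrho$ and score $\Delta$. If $\Delta\le36\lambda^2\nu^2n_k$, *accept* the trial and replace $(\pi,\lambda)$ by $\big((1-p)\pi_{k-1}+p\varrho,\ \lambda/8\big)$.
4. Set $(\pi_k,\lambda_k)=(\pi,\lambda)$.

**Output:** $\hat x=x_{\pi_S}$.

---

**Remark 3.3.**

- **Cost.** The warm-up takes $4n$ Tseng steps, and stage $k$ takes fewer than $4n_k$. Stage $k$ adds at most $n_k$ atoms. Hence Step 1 treats fewer than $n_k$ atoms and uses at most $2n_k$ calls. In total there are at most $12n$ projections and $28nN$ samples.
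- **Role of the tilt.** Testing a stepsize by the distance traveled is a known idea [8, 14]. Searching among stepsizes with full-length runs, however, multiplies the cost by the number of tests. Here the tilt lets a *short* run cancel the residual $g_{\pi_{k-1}}$ of the previous certificate. Large stepsizes need only short runs, so the costs of the tests form a geometric series.

## 4. Convergence Analysis

### 4.1. The lower bound for prescribed schemes

Let $\sigma>0$ and $0<\delta\le1/(2\bar\lambda)$. We use the test problem

$$X=[0,\infty),\qquad f(x,\xi)=\delta x+\sigma\xi,\qquad\xi\sim N(0,1),\qquad x_0\ge\sigma/\delta.\tag{4.1}$$

It satisfies (1.1) with $x^\star=0$. Put $\alpha_k=\lambda_k\delta\le1/2$, and let $e_k,e_k'$ be the errors of the two batches. A prescribed scheme becomes

$$y_k=\big((1-\alpha_k)s_k-\lambda_ke_k\big)_+,\qquad\omega_k=(1-\alpha_k)y_k+\alpha_ks_k-\lambda_k(e_k'-e_k).\tag{4.2}$$

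By induction all means are positive, and

$$\min\{\mathbb Ey_k,\mathbb E\omega_k\}\ge(1-\alpha_k)\mathbb Es_k,\qquad\mathbb E\omega_k\ge\tfrac12\mathbb Ey_k.\tag{4.3}$$

Define the normalized means

$$u=\frac\delta\sigma\mathbb E\hat x,\qquad u_k=\frac\delta\sigma\mathbb Ey_k\quad(k\ge1),\qquad u_0=\frac\delta\sigma x_0\ge1.$$

The convex weights define a *backward walk* on the symbols $x_0,y_k,\omega_k$. Its first state is drawn from the weights of $\hat x$. From $y_k$ or $\omega_k$ it moves according to the weights of $s_k$, and it ends at $x_0$, which has index $0$. Let $k_1>k_2>\cdots$ be the indices visited, and call $t_i=\sum_{l<i}\lambda_{k_l}$ the *time* of visit $i$. The law of this walk does not depend on $\delta$. We write $\mathbf P$ and $\mathbf E$ for its probability and expectation.

The first lemma says that an accurate output must be built from points that were already accurate a time $1/\delta$ earlier.

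**Lemma 4.1.** *Let $I$ be the first $i$ with $t_i\ge1/\delta$ or $k_i=0$. Then $t_I\le3/(2\delta)$ and $\mathbf P(u_{k_I}\le32u)\ge1/2$.*

*Proof.* The first claim holds because $\lambda_k\le1/(2\delta)$. Multiply the mean of the variable at visit $i$ by $\prod_{l<i}(1-\alpha_{k_l})$. By (4.3), this is a supermartingale along the walk, with initial expectation $\mathbb E\hat x$.

Since $1-\alpha\ge4^{-\alpha}$ on $[0,1/2]$, the product at visit $I$ is at least $4^{-3/2}=1/8$. Optional stopping and the second part of (4.3) give $u\ge\mathbf E[u_{k_I}]/16$. Markov's inequality completes the proof. $\square$

The second lemma says that, from an accurate point, the walk passes over many samples within time $3/\delta$.

**Lemma 4.2.** *Let $k\ge1$ and $u_k\le\vartheta\le1/4$. Start the walk at $y_k$ or $\omega_k$. With probability at least $1/4$, it visits, at a time less than $3/\delta$, an index $j\ge1$ such that*

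$$N_j+N_{j+1}+\dots+N_k>\frac1{32\pi\vartheta^2}.\tag{4.4}$$

*Proof.* Both starting states give the same law of indices, so we start at $y_k$. Let $\tilde s_j,\tilde y_j,\tilde\omega_j$ be obtained by deleting the positive part in (4.2). All coefficients of state variables are nonnegative. Hence each original variable dominates its linear counterpart, and $y_k\ge(\tilde y_k)_+$.

With $\beta_j=\alpha_j(1-\alpha_j)$, the linear recursion reads

$$\tilde y_j=(1-\alpha_j)\tilde s_j-\lambda_je_j,\qquad\tilde\omega_j=(1-\beta_j)\tilde s_j-\lambda_j(e_j'-\alpha_je_j).$$

Kill the walk with probability $\alpha_j$ at $y_j$ and with probability $\beta_j$ at $\omega_j$. Let $q_j$ be the probability that it is killed at index $j\ge1$, and let $q_0$ be the probability that it reaches $x_0$.

Unrolling the recursion shows that $\tilde y_k$ is Gaussian with mean $q_0x_0$. It also shows that the coefficients of the $N_j$ samples of iteration $j$ sum to $-\sigma q_j/\delta$. By the Cauchy–Schwarz inequality, the variance of $\tilde y_k$ is at least $(\sigma/\delta)^2\sum_{j\ge1}q_j^2/N_j$.

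For $a,b\ge0$ we have $\mathbb E(a+b\xi)_+\ge\max\{a,b/\sqrt{2\pi}\}$. Consequently

$$q_0\le\vartheta\le\frac14,\qquad\sum_{j\ge1}\frac{q_j^2}{N_j}\le2\pi\vartheta^2.$$

The indices $j\in\{1,\dots,k\}$ that violate (4.4) carry at most $1/(32\pi\vartheta^2)$ samples altogether. By the Cauchy–Schwarz inequality, their $q_j$ sum to at most $1/4$.

Finally, $\beta_j\ge\alpha_j/2$. So the probability of being killed at a time $3/\delta$ or later is at most $e^{-3/2}<1/4$. With the remaining probability, which is at least $1/4$, the walk is killed before time $3/\delta$ at an index satisfying (4.4). In particular, it visits that index. $\square$

**Theorem 4.3.** *Fix a prescribed scheme with $T$ samples and stepsizes at most $\bar\lambda$. Let $\delta_1,\dots,\delta_J>0$ satisfy $\delta_1\le1/(2\bar\lambda)$ and $\delta_{j+1}\le\delta_j/2$. Let $\mathcal E_j=\mathbb E|\hat x-x^\star|^2$ be its error on (4.1) with $\delta=\delta_j$. Then*

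$$\sum_{j=1}^J\frac{\sigma^2}{\delta_j^2\mathcal E_j}\le2^{22}(T+J).\tag{4.5}$$

*In particular, if $J\le T$, then $\mathcal E_j\ge2^{-23}J\sigma^2/(\delta_j^2T)$ for some $j$.*

*Proof.* Consider the positive indices visited at times in $[1/\delta,8/\delta)$, and take the smallest integer interval containing them. Let $\Sigma_\delta$ be the sum of $N_l$ over this interval, or zero if there are no such visits.

Suppose that $u\le1/128$. By Lemma 4.1, with probability at least $1/2$ we have $u_{k_I}\le32u\le1/4$. Since $u_0\ge1$, this forces $k_I\ge1$, and so $t_I\in[1/\delta,3/(2\delta)]$. The Markov property and Lemma 4.2 with $\vartheta=32u$ give

$$\mathbf E\Sigma_\delta\ge\frac18\cdot\frac1{32\pi(32u)^2}\ge2^{-20}u^{-2}.$$

Whether or not $u\le1/128$, it follows that

$$\frac{\sigma^2}{\delta^2\,\mathbb E|\hat x|^2}\le u^{-2}\le2^{14}+2^{20}\,\mathbf E\Sigma_\delta.$$

The same walk serves every modulus. The time windows of $\delta_j$ and $\delta_{j'}$ are disjoint when $|j-j'|\ge3$. Indices decrease strictly along the walk, so the corresponding integer intervals are disjoint too. Hence $\sum_j\Sigma_{\delta_j}\le3T$ on every path. Summing over $j$ proves (4.5). $\square$

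### 4.2. Sharpness of the lower bound

The next lemma is the usual estimate for Tseng's method, with a tilt. When the inputs of a run are random, we apply it conditionally on the past.

**Lemma 4.4.** *Suppose that Assumption 3.1 holds and $0<\lambda\le1/(2L)$. In $\mathrm{Run}(x,b,\lambda,m)$, put $D_t=\mathbb E\|s_t-x^\star\|^2$. Then*

$$D_{t+1}\le\Big(1-\frac{\lambda\delta}2\Big)D_t+\frac{\lambda\|b\|^2}\delta+2\lambda^2\nu^2,\tag{4.6}$$

$$\mathbb E\Delta\le48\Big(\|x-x^\star\|^2+\frac{\|b\|^2}{\delta^2}\Big)+33\lambda^2\nu^2m.\tag{4.7}$$

*Proof.* Put $\chi_t=M+\|e_t\|+\|e_t'\|$, so that $\mathbb E\chi_t^2\le\nu^2$. Since $\|s_{t+1}-y_t\|\le\frac12\|s_t-y_t\|+\lambda\chi_t$, every $z\in\mathbb R^d$ satisfies

$$\begin{aligned}2\langle s_t-s_{t+1},y_t-z\rangle&=\|s_t-z\|^2-\|s_{t+1}-z\|^2-\|s_t-y_t\|^2+\|s_{t+1}-y_t\|^2\\&\le\|s_t-z\|^2-\|s_{t+1}-z\|^2-\tfrac12\|s_t-y_t\|^2+2\lambda^2\chi_t^2.\end{aligned}\tag{4.8}$$

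Take $z=x^\star$. The error $e_t'$ has conditional mean zero given $y_t$. By (3.1), (1.1) and Young's inequality, the left side therefore has expectation at least $\lambda\delta\,\mathbb E\|y_t-x^\star\|^2-\lambda\|b\|^2/\delta$. Hence

$$D_{t+1}+\tfrac12\mathbb E\|s_t-y_t\|^2+\lambda\delta\,\mathbb E\|y_t-x^\star\|^2\le D_t+\frac{\lambda\|b\|^2}\delta+2\lambda^2\nu^2.\tag{4.9}$$

As $\lambda\delta\le1/2$, the second and third terms on the left sum to at least $\lambda\delta D_t/2$. This proves (4.6).

Let $Q=\|x-x^\star\|^2+3\|b\|^2/\delta^2+2\lambda^2\nu^2m$. By (4.6),

$$D_t\le\|x-x^\star\|^2+2\|b\|^2/\delta^2+2\lambda^2\nu^2t\le Q\qquad(t\le m).$$

Inserting the first bound in (4.9) gives $\mathbb E\|s_t-y_t\|^2\le2Q$ for $t<m$. Thus $|s_m-x|_2\le2\sqrt Q$ and $|y_t-x|_2\le(2+\sqrt2)\sqrt Q$. Summing (4.8) with $z=x$ bounds the last term of $\Delta$ by $\lambda^2\sum_t\chi_t^2$. Therefore $\mathbb E\Delta\le16Q+\lambda^2\nu^2m$, which implies (4.7). $\square$

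We now show that (4.5) is the only obstruction, up to constants and the $O(K)$ samples needed to run $K$ iterations. A similar allocation of work among dyadic scales is used for quadratics in [11].

**Theorem 4.5.** *Let $K\ge1$, $T_1,\dots,T_J>0$ and $\delta_j=2^{-j}L$. There is a prescribed scheme with $K$ iterations, stepsize $1/(2L)$ and at most $2K+6\sum_jT_j$ samples that has the following property. For each $j$, on every problem satisfying Assumption 3.1 with $M=0$ and $\delta\ge\delta_j$,*

$$\mathbb E\|\hat x-x^\star\|^2\le e^{-K\delta_j/(4L)}\|x_0-x^\star\|^2+\frac{C\sigma^2}{\delta_j^2T_j}.$$

*Proof.* Take $s_1=x_0$, $s_{k+1}=\omega_k$ and $\hat x=\omega_K$. For $i\ge0$, put $\widetilde T_i=\sum_j2^{-|i-j|}T_j$. When $2^i\le K+1-k<2^{i+1}$, use two disjoint batches of size $\lceil2^{-i}\widetilde T_i\rceil$. The sample count follows from $\sum_i\widetilde T_i\le3\sum_jT_j$.

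Apply (4.6) at each step, with $b=0$, modulus $\delta_j$ and the current batch size. The accumulated noise is at most

$$\frac{2\sigma^2}{L^2}\sum_{i\ge0}\frac{4^i}{\widetilde T_i}e^{-(2^i-1)2^{-j}/4}\le\frac{2e^{1/4}\sigma^2}{\delta_j^2T_j}\sum_{l\in\mathbb Z}4^l\,2^{|l|}e^{-2^l/4}.$$

The last series converges. $\square$

### 4.3. Rate of convergence of Algorithm 1

Assumption 3.1 is in force throughout this subsection. Put

$$\varepsilon_k=\frac\nu{\sqrt{n_k}},\qquad H=e^{-n\delta/(4L)}\|x_0-x^\star\|^2,\qquad W=129+\frac{48H}{\lambda_0^2\nu^2n}.$$

We first treat the warm-up. Its two copies turn a first-moment bound on the score into a second-moment bound.

**Lemma 4.6.** *We have*

$$|h_0-g_{\pi_0}|_2\le2\varepsilon_S,\qquad|g_{\pi_0}|_2\le3\sqrt W\,\varepsilon_S,\qquad|(c_{\pi_0})_+|_2\le6W\lambda_0\nu^2.$$

*Proof.* By (4.6), each first run ends at mean-square distance at most $H+2\lambda_0^2\nu^2n$ from $x^\star$. By (4.7), the scores $\Delta^{(1)},\Delta^{(2)}$ of the second runs have mean at most $W\lambda_0^2\nu^2n$.

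For either second run, put

$$\bar e=\frac1n\sum_te_t',\qquad\mathcal M=\frac1n\sum_t\langle e_t',y_t-s_0\rangle.$$

Orthogonality of martingale differences gives $|\bar e|_2\le\varepsilon_S$ and $|\mathcal M|_2\le\varepsilon_S\sqrt{\mathbb E\Delta}\le\sqrt W\lambda_0\nu^2$. By (3.1) and (2.1), the certificate of this run satisfies

$$g=\frac{s_0-s_n}{\lambda_0n}-\bar e,\qquad\|g\|\le\frac{\sqrt\Delta}{\lambda_0n}+\|\bar e\|,\qquad c\le\frac{2\Delta}{\lambda_0n}+|\mathcal M|+\|\bar e\|\sqrt\Delta.$$

For the selected run, bound $\|\bar e\|$ and $|\mathcal M|$ by their sums over the two copies. Since it has the smaller score, we also have

$$\Delta\le\sqrt{\Delta^{(1)}\Delta^{(2)}},\qquad\|\bar e\|\sqrt\Delta\le\|\bar e^{(1)}\|\sqrt{\Delta^{(2)}}+\|\bar e^{(2)}\|\sqrt{\Delta^{(1)}}.$$

By independence, the $L^2$ norms of these two right sides are at most $W\lambda_0^2\nu^2n$ and $2\sqrt W\lambda_0\nu^2$. The three claims follow. $\square$

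The next lemma shows that the selected certificates are reliable, although the selection depends on the noise.

**Lemma 4.7.** *Let $Z_k=(c_{\pi_k})_+/(\lambda_k\nu^2)$. For $0\le k\le S$,*

$$|g_{\pi_k}|_2+|h_k|_2\le C\sqrt W\,\varepsilon_k,\qquad|Z_k|_2\le CW.$$

*Proof.* Lemma 4.6 covers $k=0$, so let $k\ge1$. The new calls in Step 1 contribute conditional variance at most $\sum_iw_i^2\nu^2/\lceil n_kw_i\rceil\le\varepsilon_k^2$. Together with Lemma 4.6, this gives

$$|h_k-g_{\pi_{k-1}}|_2\le3\varepsilon_k.\tag{4.10}$$

For a trial of length $m$ and stepsize $\lambda'=\lambda/8$, put $r=48\lambda'\nu\sqrt{n_k}$. This number is known before the trial starts, and acceptance means $\Delta\le r^2$. Define

$$U=\frac1{n_k\varepsilon_k}\Big\|\sum_{t<m}e_t'\Big\|,\qquad V=\frac1{n_k\varepsilon_kr}\Big|\sum_{t<m}\mathbf 1\Big\{\sum_{l\le t}\|y_l-x\|^2\le mr^2\Big\}\langle e_t',y_t-x\rangle\Big|,$$

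and put $U=V=0$ for a skipped trial. Each indicator is determined before $e_t'$ is drawn. Hence $\mathbb EU^2\le m/n_k$ and $\mathbb EV^2\le m/n_k$. The lengths in a stage sum to less than $4n_k$. So the maxima $U_k,V_k$ over the stage satisfy

$$|U_k|_2\le2,\qquad|V_k|_2\le2.\tag{4.11}$$

If no trial is accepted, then $(\pi_k,\lambda_k)=(\pi_0,\lambda_0)$. Otherwise consider the last accepted trial. Its stepsize is $\lambda_k$, and all its indicators equal one. Each of its atoms has weight $1/n_k$ in $\pi_k$, so (3.1) gives

$$g_{\pi_k}=(1-p)(g_{\pi_{k-1}}-h_k)+\frac{x-s_m}{\lambda_kn_k}-\frac1{n_k}\sum_te_t'.$$

In both cases, therefore,

$$\|g_{\pi_k}\|\le\|g_{\pi_0}\|+\|g_{\pi_{k-1}}-h_k\|+(48+U_k)\varepsilon_k.$$

Lemma 4.6, (4.10) and (4.11) now give the bound on $g_{\pi_k}$. The bound on $h_k$ follows from (4.10) and $\varepsilon_{k-1}=\sqrt2\,\varepsilon_k$.

Let $\bar y$ be the average of the points $y_t$ in the last accepted trial. Then $\|\bar y-x\|\le r$ and $x_{\pi_k}-x=p(\bar y-x)$. By (2.1) and (3.1),

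$$\begin{aligned}c_{\pi_k}={}&(1-p)c_{\pi_{k-1}}+\frac1{\lambda_kn_k}\sum_t\langle s_t-s_{t+1},y_t-x\rangle\\&-\langle(1-p)h_k+pg_{\pi_k},\bar y-x\rangle-\frac1{n_k}\sum_t\langle e_t',y_t-x\rangle.\end{aligned}$$

Step 3 ensures that $p=1$ or $\lambda_k\ge2\lambda_{k-1}$. Moreover, $r\varepsilon_k=48\lambda_k\nu^2$. Dividing by $\lambda_k\nu^2$, and allowing for the case of no acceptance, we obtain

$$Z_k\le Z_0+\frac12Z_{k-1}+48\Big(48+\frac{\|h_k\|+\|g_{\pi_k}\|}{\varepsilon_k}+V_k\Big).$$

Thus $|Z_k|_2\le\frac12|Z_{k-1}|_2+CW$, which proves the last claim. $\square$

It remains to show that the stepsize decreases as far as the unknown modulus requires.

**Lemma 4.8.** *If $H\le\lambda_0^2\nu^2n$, then $|\lambda_k|_2\le C/(\delta n_k)$ for $0\le k\le S$.*

*Proof.* Here $W\le177$. Put $\ell_k=\delta n_k|\lambda_k|_2$, so that $\ell_0\le1/2$. Fix a stage $k$. For each length $m$, with corresponding tilt $b$, define

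$$A_m=\frac2{\nu^2n_k}\Big(\|x-x^\star\|^2+\frac{\|b\|^2}{\delta^2}\Big).$$

Lemmas 2.2 and 4.7 and the Cauchy–Schwarz inequality give

$$\mathbb E\|x-x^\star\|^2\le\frac{|g_{\pi_{k-1}}|_2^2}{\delta^2}+\frac{2\nu^2}\delta|Z_{k-1}|_2|\lambda_{k-1}|_2\le\frac{C(1+\ell_{k-1})\nu^2}{\delta^2n_k}.$$

Also $\|b\|\le n_k\|h_k\|/m$. Hence

$$\mathbb EA_m\le\frac{C(1+\ell_{k-1})}{(\delta m)^2}.\tag{4.12}$$

Suppose that a trial is performed with current value $\lambda$, and let $\lambda^+$ be the value after it. Markov's inequality and (4.7) yield

$$\mathbb E[(\lambda^+)^2\mid\text{past}]\le\frac{\lambda^2}{64}+\lambda^2\,\frac{\mathbb E[\Delta\mid\text{past}]}{36\lambda^2\nu^2n_k}\le\frac{\lambda^2}{32}+A_m.\tag{4.13}$$

For the lengths $m<n_k$, follow $\tilde\lambda=\lambda\,\mathbf 1\{\lambda\ge16\lambda_{k-1}\}$. If $\tilde\lambda>0$, the trial is performed. If $\tilde\lambda=0$, it remains zero. So the outer inequality in (4.13) holds for $\tilde\lambda$ in both cases. After these $k$ lengths, (4.12) and $\lambda_0\le1/\delta$ give

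$$\mathbb E\tilde\lambda^2\le32^{-k}\lambda_0^2+\sum_{i=0}^{k-1}32^{-(k-1-i)}\,\mathbb EA_{2^i}\le\frac{C(1+\ell_{k-1})}{(\delta n_k)^2}.$$

At this point $\lambda^2\le\tilde\lambda^2+256\lambda_{k-1}^2$. The last three trials are always performed. Three more applications of (4.13) give

$$\mathbb E\lambda_k^2\le\frac{256}{32^3}\,\mathbb E\lambda_{k-1}^2+\frac{C(1+\ell_{k-1})}{(\delta n_k)^2}.$$

Therefore $\ell_k^2\le\ell_{k-1}^2/32+C(1+\ell_{k-1})\le\ell_{k-1}^2/2+C$. It follows that $\ell_k$ is bounded by an absolute constant. $\square$

**Theorem 4.9.** *Suppose that Assumption 3.1 holds with $L/n\le\delta\le L$. Algorithm 1, which does not use $\delta$, makes at most $K=12n$ projections and draws at most $T=28nN$ samples. Its output satisfies*

$$\mathbb E\|\hat x-x^\star\|^2\le\frac{\mathbb E\Gamma_{\pi_S}}\delta\le C\Big(e^{-K\delta/(48L)}\|x_0-x^\star\|^2+\frac{\sigma^2}{\delta^2T}+\frac{M^2}{\delta^2K}\Big).\tag{4.14}$$

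*Proof.* The cost was counted in Remark 3.3. By Lemmas 2.2 and 4.7,

$$\delta\,\mathbb E\|\hat x-x^\star\|^2\le\mathbb E\Gamma_{\pi_S}\le CW\nu^2\Big(\frac1{\delta n}+|\lambda_S|_2\Big).$$

If $H\le\lambda_0^2\nu^2n$, Lemma 4.8 bounds the right side by $C\nu^2/(\delta n)$.

Otherwise $W\le177H/(\lambda_0^2\nu^2n)$. Since $\lambda_S\le\lambda_0$ and $1/(\delta n)\le2\lambda_0$, the right side is at most $CH/(\lambda_0n)\le C\delta H$.

Substituting $\nu^2\le2M^2+8\sigma^2/N$ proves (4.14). $\square$

No prescribed scheme with stepsizes at most $1/L$ has such a guarantee.

**Corollary 4.10.** *Consider a prescribed scheme with $K$ iterations, $T\ge3$ samples and stepsizes at most $1/L$. Suppose that it satisfies*

$$\mathbb E|\hat x-x^\star|^2\le P\Big(e^{-K\delta/(48L)}|x_0-x^\star|^2+\frac{\sigma^2}{\delta^2T}\Big)$$

*on all problems (4.1) with $12L/K\le\delta\le L/2$, for some $P>0$. Then*

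$$P\ge2^{-24}\Big\lfloor\log_2\frac K{48\ln T}\Big\rfloor.$$

*Proof.* Let $J$ be the integer part above; we may assume that $J\ge1$. For $1\le j\le J$, take $\delta_j=2^{-j}L$ and $x_0=\sigma/\delta_j$. The exponential factor is at most $1/T$, so $\mathcal E_j\le2P\sigma^2/(\delta_j^2T)$. Since $J\le K\le T$, Theorem 4.3 gives the claim. $\square$

Thus the loss is at least of order $\log K$ when $T$ is polynomial in $K$. Theorem 4.5, with $J=\lceil\log_2K\rceil$ and equal $T_j$, matches this order.

## 5. Applications

**Example 5.1 (Self-adaptive rules).** In Definition 3.2, take $G_k'=G_k$. Allow the stepsizes, convex weights and batch sizes to be arbitrary deterministic functions of the earlier quotients

$$\frac{\|G_j(s_j)-G_j(y_j)\|}{\|s_j-y_j\|},$$

with the convention that the quotient is $L$ when $s_j=y_j$. We claim that Theorem 4.3 still holds for moduli $\delta_j\le\min\{L,1/(2\bar\lambda)\}$, on the following problems.

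Let $d=K+1$, $X=[0,\infty)\times\{0\}^{d-1}$, and

$$f(x,\xi)=\Big(\delta x^{(1)}+\sigma\xi,\ \sqrt{L^2-\delta^2}\,x^{(1)},\ Lx^{(2)},\ \dots,\ Lx^{(d-1)}\Big).$$

Choose $x_0\in X$ with $x_0^{(1)}\ge\sigma/\delta$. Each sample is $L$-Lipschitz, the noise is Gaussian, and $F$ is $\delta$-strongly monotone on $X$. So the conditions imposed on the problem in [1, Assumptions 3.1 and 4.7] hold.

By induction, $s_k-y_k$ is supported on the first $k\le d-1$ coordinates. On such vectors $F/L$ preserves norms. Every quotient therefore equals $L$, and the parameters are deterministic and independent of $\delta$. The first coordinates obey (4.2), which proves the claim.

This applies to (1.3) with $\bar\lambda=\max\{\lambda_0,\mu/L\}$, where $\lambda_0$ is its initial stepsize. Indeed, the first coordinate of $s_k$ stays positive, so $s_k\ne y_k$ almost surely and the convention is never used. Hence no admissible choice of $\eta$, $\theta_k$, $\gamma_k$ or batch sizes in (1.3) avoids (4.5). Neither does any prescribed averaging of its iterates.

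**Example 5.2 (Unknown strong convexity).** Let $X$ be compact with known diameter $D>0$, and let $\varphi$ be convex on $X$. Suppose that $F(y)\in\partial\varphi(y)$ and $\mathbb E\|f(y,\xi)\|^2\le B^2$ on $X$, with $B$ known. Assume that

$$\varphi(y)-\varphi(x^\star)\ge\delta\|y-x^\star\|^2,\qquad\forall y\in X,$$

for an unknown $\delta>0$. This holds when $\varphi$ is $2\delta$-strongly convex.

Extend the oracle to $\mathbb R^d$ by composing it with $P_X$. Run Algorithm 1 from $x_0\in X$ with $L=2B/D$, $M=2B$, $\sigma=B$ and $N=1$. We claim that, with at most $28n$ samples,

$$\mathbb E\varphi(\hat x)-\varphi(x^\star)\le\frac{CB^2}{\delta n}\qquad\text{for every such }\delta.\tag{5.1}$$

The subgradient inequality gives (1.1). Some $y\in X$ has $\|y-x^\star\|\ge D/2$, so $\delta\le L$, and Assumption 3.1 holds. By convexity, $\varphi(\hat x)-\varphi(x^\star)\le\Gamma_{\pi_S}$.

If $\delta\ge L/n$, then (5.1) follows from (4.14), because $e^{-t}\le t^{-2}$ for $t>0$ gives

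$$\delta D^2e^{-n\delta/(4L)}\le\frac{64B^2}{\delta n^2}.$$

If $\delta<L/n$, every feasible point has objective error at most $BD\le2B^2/(\delta n)$. This proves (5.1), which is the rate available when the modulus is known.

## 6. Conclusion

A prescribed single-projection scheme must divide its samples among the possible scales of the modulus that lie below $1/(2\bar\lambda)$. Convex momentum, iterate averaging and stepsizes based on same-batch Lipschitz quotients do not change this. The resulting logarithmic loss is sharp for the class, which contains the algorithm of [1]. Tilted trial runs reduce the loss to a constant.

The lower bound does not cover extrapolation with negative weights or the reuse of samples across iterations. Algorithm 1 needs $L$ and a uniform variance bound, and it stores $O(K)$ points. Its constants are large, and we make no claim about practical performance. We do not know whether a constant loss remains possible when $L$ and $\sigma$ are also unknown and the variance grows with $x$, as it may in [1].
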